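# Polynomial-Time Gradient Leakage from Wide ReLU Networks After Noisy Federated Training

Claude

*Autonomous unpublished manuscript*

**Abstract:** An eavesdropper on a wireless federated learning (FL) system can intercept the last model and the last compressed gradient. By then the weights depend on the private data and may have forgotten their initialization, so guarantees for random weights no longer apply. We prove that one such gradient can still be inverted in polynomial time. The result concerns wide ReLU networks with two hidden layers in the mean-field scaling, trained with Gaussian noise, weight decay and clipping. It holds at every round after a short burn-in, for random and block compression masks, and for any batch of separated unit vectors with non-negligible loss derivatives. The batch may be much larger than the input dimension. For a fixed clipping level and accumulated noise level, a polynomial width suffices, independently of the number of rounds. The proof shows that bounded updates cannot keep noisy neurons away from their activation boundaries, and that these neurons expose the inputs. We also give an instance in which noiseless training reveals nothing about the private features, whereas any positive noise level reveals all of them at sufficient width.

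**Keywords:** federated learning (FL); data leakage from gradient; model compression; feature learning; smoothed analysis

## 1 Introduction

In federated learning (FL), clients train a common model by uploading gradients while their data stay local. Over a wireless network, these uploads and the server's broadcasts can be overheard, and experiments show that an overheard gradient often reveals the samples behind it [1–2].

DING et al. [3] proposed a defense that masks part of each gradient and adds Gaussian noise. Their eavesdropper obtains the last upload of one client together with the last global model. This threat model raises the question of whether a *trained* network still leaks. Training can align neurons or make a layer linear on the data, and either effect can make a batch unidentifiable. Moreover, the trained weights follow an unknown distribution that depends on the data under attack.

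Earlier work falls into three groups.

1) Gradient leakage attacks: WANG et al. [4] proved recovery at Gaussian weights for up to $\tilde O(d^{1/4})$ linearly independent inputs in dimension $d$. LIU et al. [5] extended that analysis to noise, clipping and dropout, again at random weights. SPEAR [6] exploits the low rank of a layer's gradient, but it needs a batch no larger than the input dimension, and its search is exponential in the batch size. Other analytic attacks rely on neurons that isolate single samples [7], on peeling off such samples [8], or on weights chosen by the attacker [9–10].

2) Reconstruction from trained models: Refs. [11–12] give guarantees for models that are linear in their parameters. Ref. [13] studies feature-learning networks. It proves identifiability when the weight penalty is anchored at the initialization, and it exhibits a collapse of the neurons under ordinary weight decay. Ref. [14] locates the reconstruction threshold of private linear regression for an attacker who knows all other samples.

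3) Tools: Finding individual neurons by linearizing a quadratic relation appears in the work of GE et al. [15] on learning networks with at most $d$ hidden units. A related linearization solves the hidden subset sum problem [16]. We combine this idea with simultaneous diagonalization [17] and the viewpoint of smoothed analysis [18]. Our Lemma 1 uses a discrete form of the dimension-free Harnack inequality [19], and the spectral condition on masks comes from matrix completion [20].

To our knowledge, no earlier result guarantees polynomial-time inversion of large batches after arbitrarily long training in a feature-learning regime. Our contributions are the following.

- We analyze an attack at arbitrary first-layer weights that have been perturbed by Gaussian noise (Theorem 1). The later layers may have any architecture. The inputs must be separated, the neurons must satisfy a counting condition for each pair of inputs, and the backpropagated signals must be linearly independent with a margin above the observation error. All bounds are polynomial, including in the inverse noise level.
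- We prove that the noise of the defense enforces the last two conditions in wide mean-field networks with two hidden layers (Theorem 2). We assume weight decay, clipping, non-negligible loss derivatives, and a mask that contains a large regular block. No assumption is made on the trained weights.
- We show that noise can turn perfect privacy of a set of features into their full recovery. We also show that, for the general updates allowed in Theorem 2, the width must be exponential in the inverse of the accumulated noise variance.

Section 2 sets up the model. Section 3 analyzes the attack, and Section 4 analyzes the training process. Section 5 gives the two examples, and Section 6 concludes.

## 2 System Model and Problem Formulation

There are one server, $N$ clients and one passive eavesdropper. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, RMS for root mean square, and $t_+=\max(t,0)$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

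### 2.1 Federated Learning Model

An input is a unit vector $x\in\mathbb R^d$. To include first-layer biases, we put $z=(x,1)/\sqrt2\in\mathbb R^{D}$ with $D=d+1$. The network has width $m$ and uses the mean-field scaling [21]:

$$\phi_j(z)=(w_j\cdot z)_+,\qquad g_i(z)=v_i+\frac1m\sum_{j=1}^mU_{ij}\phi_j(z),\qquad f(z)=\frac1m\sum_{i=1}^ma_i\,g_i(z)_++F\big(g(z)_+\big).\tag{1}$$

The plain network has $F=0$. We also allow $F$ to be a branch of any depth with its own parameters, provided that its partial derivatives are bounded by $L/m$ for some $L\ge1$.

Let $\theta=(w,U,v,a)$. As usual in this scaling, gradients are multiplied by $m^2$ for $U$ and by $m$ for $w$, $v$ and $a$. The features of both hidden layers can then move by order one during training.

### 2.2 Threat Model

As in Ref. [3], the eavesdropper receives the global model $\theta^J$ of one round $J$ and one client's upload in that round. The upload is computed from a batch $x_1,\dots,x_B$. The eavesdropper knows $B$ and the mask, and needs neither the labels nor any earlier message.

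### 2.3 Defense Method

We use the defense of Ref. [3], with clipping and weight decay added to keep training bounded. A *unit* is a vector $w_j$, a row of $U$, or a scalar $v_i$ or $a_i$. The size of a row of $U$ is its RMS, and the size of any other unit is its Euclidean norm.

Each client rescales every unit of its batch gradient to size at most $A$, where $A\ge1$. It then applies a binary mask and adds independent $N(0,\sigma_0^2)$ noise to every coordinate, as in Eq. (8) of Ref. [3]. The server takes a fixed convex combination of the uploads and sets

$$\theta^{t+1}=(1-\eta)\theta^t-\eta\,(q^t+\sigma\xi^t).\tag{2}$$

Here every unit of $q^t$ has size at most $A$, the vector $\xi^t$ is standard Gaussian, and $\sigma_0/\sqrt N\le\sigma\le\sigma_0$. We define

$$s=\sigma\sqrt\eta,\qquad R=\max(A,s).\tag{3}$$

The noise accumulated in one parameter has limiting variance $s^2/(2-\eta)$.

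### 2.4 Transmission Model

The attack uses only the part of the upload that corresponds to $U$. With mask $u$ and a standard Gaussian matrix $\Xi$, the chain rule gives this part as

$$\tilde G=u\odot G+\sigma_0\Xi,\qquad G_{ij}=\sum_{b=1}^B\Gamma_{ib}\,\phi_j(z_b),\qquad \Gamma_{ib}=\frac{\chi_ir_b}{B}\,S_{ib}\,(a_i+\pi_{ib}).\tag{4}$$

Here $\chi_i\in(0,1]$ is the clipping factor of row $i$, and $r_b$ is the derivative of the loss of sample $b$ with respect to the output. The gate is $S_{ib}=\mathbf 1\{g_i(z_b)>0\}$, and $\pi_{ib}=m\,\partial_iF(g(z_b)_+)$ satisfies $|\pi_{ib}|\le L$.

### 2.5 Problem Formulation

An attack is *$\epsilon$-successful* if it outputs $\hat x_1,\dots,\hat x_B$ such that, after reordering,

$$\max_b|\hat x_b-x_b|\le\epsilon .\tag{5}$$

We seek an attack that achieves this in polynomially many arithmetic operations. Throughout, $\epsilon,\delta\in(0,1)$.

## 3 Analysis of the Attack at Perturbed Weights

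Consider $k$ first-layer neurons, numbered $1,\dots,k$. Let $\Phi\in\mathbb R^{k\times B}$ have entries $\phi_j(z_b)$, and let $Z\in\mathbb R^{B\times D}$ have rows $z_b^T$. The attack receives $w_1,\dots,w_k$ and a matrix $\hat G$ that approximates $\Gamma\Phi^T$ for an unknown $\Gamma$. It rests on the identity $t_+^2=t_+t$ and has three steps.

1) Subspace estimation: Let the columns of $\hat\Psi\in\mathbb R^{k\times B}$ be the top $B$ right singular vectors of $\hat G$, multiplied by $\sqrt k$. Denote its rows by $\hat\psi_j^T$.

2) Linearization: For symmetric $M\in\mathbb R^{B\times B}$ and $Y\in\mathbb R^{B\times D}$, define

$$\hat{\mathcal A}(M,Y)=\frac1{\sqrt k}\left(\frac{\hat\psi_j^TM\hat\psi_j-\hat\psi_j^TYw_j}{1+|\hat\psi_j|^2+|w_j|^2}\right)_{j\le k}.\tag{6}$$

Compute the right singular subspace of this linear map that belongs to its $B$ smallest singular values.

3) Diagonalization: Draw two independent standard Gaussian elements $(M,Y)$ and $(M',Y')$ of that subspace. For each of the $B$ eigenvectors $e$ of $M'M^{-1}$, compute $Y^TM^{-1}e$ and output its first $d$ coordinates divided by its last.

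We make the following assumption on the data.

- A1: We have $B\ge2$, and the unit vectors $x_b$ are at pairwise distance at least $\Delta\in(0,1]$.

Put $\gamma=\Delta^2/4$, and let $\Pi_{bc}$ be the orthogonal projection onto the span of $z_b$ and $z_c$. Suppose that $w_j=\bar w_j+\tau\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors. The centers $\bar w_j$ are fixed and may depend arbitrarily on the data. We need one of two counting conditions.

- C1: For all $b\ne c$, at least $pk$ indices satisfy $|\Pi_{bc}\bar w_j|\le\tau$.
- C2: We have $B\le D$ and $\sigma_{\min}(Z)\ge\gamma$. For every ordered pair $b\neq c$, at least $pk$ indices satisfy $\bar w_j\cdot z_b\ge0\ge\bar w_j\cdot z_c$, and for at least $pk$ indices both products are nonnegative.

Condition C1 allows any batch size. Condition C2 concerns only activation patterns and does not involve $\tau$.

**Theorem 1:** Assume A1 and either C1 or C2. Let $W\ge1$ bound $\tau>0$ and every $|\bar w_j|$. There is a polynomial $P_1$ in $B,d,W,\log k$ and the reciprocals of $\Delta,\tau,p,\epsilon,\delta$ with the following property. If $k\ge P_1$, then with probability at least $1-\delta$ over the $\xi_j$:

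(a) $\sigma_{\min}(\Phi)\ge\sqrt k/P_1$.

(b) For every $\Gamma$ of rank $B$ and every $E$ with

$$\|E\|\le\sqrt k\,\sigma_{\min}(\Gamma)/P_1,\tag{7}$$

the attack on $\hat G=\Gamma\Phi^T+E$ is $\epsilon$-successful with probability at least $1-\delta$ over its own randomness.

In the proof, $P$ denotes a polynomial in the same quantities, which may increase from line to line. We choose $P_1$ at the end.

*Step 1: Geometry of the inputs.* We have $0\le z_b\cdot z_c\le1-\gamma$, so $z_b$ is at distance at least $\gamma$ from the line spanned by $z_c$.

Three distinct inputs $x_l,x_b,x_c$ lie on a circle of radius at most one. Hence the distance from $x_l$ to the line through $x_b$ and $x_c$ is at least $|x_l-x_b||x_l-x_c|/2\ge\Delta^2/2$. Let $e$ be the unit vector along this altitude. The vector $(e,-e\cdot x_b)$ has norm at most $\sqrt2$ and is orthogonal to $z_b$ and $z_c$. Its product with $z_l$ is at least $\Delta^2/(2\sqrt2)$. Therefore

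$$\operatorname{dist}\big(z_l,\operatorname{span}(z_b,z_c)\big)\ge\gamma .\tag{8}$$

*Step 2: No other quadratic relation holds.* For scalars $\kappa_{bc}=\kappa_{cb}$ and vectors $\nu_b\in\mathbb R^D$, define

$$Q(w)=\sum_{b<c}\kappa_{bc}(w\cdot z_b)_+(w\cdot z_c)_++\sum_b(w\cdot z_b)_+(\nu_b\cdot w),\qquad \mathcal Q^2=\frac1k\sum_j\mathbb E\,Q(w_j)^2 .\tag{9}$$

We claim that

$$|(\kappa,\nu)|\le P\mathcal Q.\tag{10}$$

On a region where the set $\mathcal S=\{b:w\cdot z_b>0\}$ is constant, $Q$ is a quadratic form with Hessian

$$H(w)=\sum_{b<c\text{ in }\mathcal S}\kappa_{bc}(z_bz_c^T+z_cz_b^T)+\sum_{b\in\mathcal S}(z_b\nu_b^T+\nu_bz_b^T).\tag{11}$$

Put $h=\gamma^2\tau/(16B)$, and call $w$ *clear* if $|w\cdot z_l|>2h$ for all $l$. For clear $w$ and unit vectors $e,e'$,

$$h^2e^TH(w)e'=Q(w+he+he')-Q(w+he)-Q(w+he')+Q(w).$$

Any set of at least $pk$ indices contains a $j$ with $\mathbb E\,Q(w_j)^2\le\mathcal Q^2/p$, and we always select such an index. For a fixed shift $o$ with $|o|\le\tau$, a Gaussian change of measure and the Cauchy–Schwarz inequality give $\mathbb E|Q(w_j+o)|\le\exp(1/2)\,\mathcal Q/\sqrt p$. Thus, for fixed unit vectors $e,e'$ and $|o|+2h\le\tau$,

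$$\mathbb E\Big[\,|e^TH(w_j+o)e'|\;\mathbf 1\{w_j+o\text{ is clear}\}\Big]\le\frac{7\mathcal Q}{h^2\sqrt p}.\tag{12}$$

Suppose first that C1 holds. Fix $b\ne c$ and select $j$ with $|\Pi_{bc}\bar w_j|\le\tau$. Consider the event

$$|\Pi_{bc}w_j|\le h/2,\qquad |w_j\cdot z_l|>8h/\gamma\quad\text{for all }l\ne b,c.\tag{13}$$

The first requirement has probability at least $c_0h^2/\tau^2$. Given $\Pi_{bc}w_j$, each $w_j\cdot z_l$ has standard deviation at least $\gamma\tau$ by Eq. (8). Each remaining requirement therefore fails with probability at most $16h/(\sqrt{2\pi}\gamma^2\tau)<1/(2B)$. So the event has probability at least $c_0h^2/\tau^2$.

Let $e_b,e_c$ be the basis of $\operatorname{span}(z_b,z_c)$ dual to $z_b,z_c$. Both vectors have norm at most $1/\gamma$. On the event in Eq. (13), the four points $w_j\pm3he_b\pm3he_c$ are clear. They realize all four sign patterns on $z_b,z_c$ and agree on every other input. Their shifts are allowed in Eq. (12), because $8h/\gamma\le\tau$. By Eq. (11), their Hessians satisfy

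$$H^{++}-H^{+-}-H^{-+}+H^{--}=\kappa_{bc}(z_bz_c^T+z_cz_b^T),\qquad H^{+-}-H^{--}=z_b\tilde\nu^T+\tilde\nu z_b^T,$$

where $|\tilde\nu-\nu_b|\le B\max|\kappa|$.

Evaluated at $(e,e')=(z_b,z_c)$, the first expression has absolute value at least $|\kappa_{bc}|$. Eq. (12) gives $\max|\kappa|\le P\mathcal Q$. If $\nu_b\neq0$, the second expression evaluated at $(z_b,\nu_b/|\nu_b|)$ is at least $|\nu_b|-2B\max|\kappa|$. Eq. (12) then gives $|\nu_b|\le P\mathcal Q$, which proves Eq. (10).

Suppose instead that C2 holds. Let $e_1,\dots,e_B$ be the basis of the span of the inputs dual to $z_1,\dots,z_B$, so $|e_b|\le1/\gamma$. Fix $b\ne c$, and select an index for each of the patterns $(+,-)$, $(-,+)$ and $(+,+)$ on $z_b,z_c$.

The angle between these inputs lies in $[\gamma,\pi/2]$. So with probability at least $\gamma/(2\pi)$, the vector $\xi_j$ has the selected pattern, and then so does $w_j$. The probability that $w_j$ is not clear is at most $4Bh/(\sqrt{2\pi}\tau)\le\gamma/10$. Hence $w_j$ is clear and has the selected pattern with probability at least $\gamma/20$.

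On the three patterns, $e_b^THe_c$ equals, respectively,

$$\nu_b\cdot e_c,\qquad \nu_c\cdot e_b,\qquad \kappa_{bc}+\nu_b\cdot e_c+\nu_c\cdot e_b .$$

Whenever $b\in\mathcal S$, we also have $e_b^THe_b=2\nu_b\cdot e_b$, and $e_b^THe=\nu_b\cdot e$ for every unit vector $e$ orthogonal to all inputs. Eq. (12) bounds each of these numbers by $P\mathcal Q$. Since the projection of $\nu_b$ onto the span of the inputs is $\sum_c(\nu_b\cdot e_c)z_c$, Eq. (10) follows again.

*Step 3: Concentration.* Write $Q(w)=(\kappa,\nu)\cdot\varphi(w)$, where $|\varphi(w)|\le B|w|^2$. By independence, the matrix $k^{-1}\sum_j\varphi(w_j)\varphi(w_j)^T$ has expected squared Frobenius distance at most $P/k$ from its mean. For $k\ge P_1$, Markov's inequality, Eq. (10) and the Gaussian tail bound show that, with probability at least $1-\delta$,

$$\frac1k\sum_jQ(w_j)^2\ge\frac{|(\kappa,\nu)|^2}{P}\ \text{ for all }(\kappa,\nu),\qquad \max_j|w_j|\le P.\tag{14}$$

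Assume this from now on. Take $\kappa=0$ and $\nu_b=\lambda_be$ for a fixed unit vector $e$. Then $Q(w_j)=(\Phi\lambda)_j(e\cdot w_j)$, so all singular values of $\Phi/\sqrt k$ lie in $[1/P,P]$. This proves (a).

*Step 4: The linear system.* We use the following form of Wedin's theorem [22]. If a matrix has rank $r$ and smallest nonzero singular value $\lambda$, then a perturbation $E$ with $\|E\|<\lambda/2$ moves the projection onto its top $r$ right singular vectors by at most $2\|E\|/\lambda$.

By Eq. (7) and Step 3, there is therefore a matrix $\Psi=\Phi T^T$ with

$$\Psi^T\Psi=kI,\qquad \|\hat\Psi-\Psi\|_F\le\sqrt k\,P/P_1,\qquad \|T\|,\|T^{-1}\|\le P.$$

Define $\mathcal A$ by Eq. (6) with $\Psi$ in place of $\hat\Psi$. The map $y\mapsto yy^T/(1+|y|^2)$ is 2-Lipschitz, so $\|\hat{\mathcal A}-\mathcal A\|\le P/P_1$.

Put $M^\circ=T^TMT$ and $Y^\circ=T^TY$. By the identity $t_+^2=t_+t$, the $j$-th numerator of $\mathcal A(M,Y)$ equals $Q(w_j)$ with

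$$\kappa_{bc}=2M^\circ_{bc},\qquad \nu_b=M^\circ_{bb}z_b-(Y^\circ_{b\cdot})^T .$$

The denominators lie in $[1,P]$. By Eq. (14), the kernel of $\mathcal A$ is exactly the set of pairs

$$M=T^{-T}\operatorname{diag}(\mu)T^{-1},\qquad Y=T^{-T}\operatorname{diag}(\mu)Z,\qquad \mu\in\mathbb R^B .\tag{15}$$

Taking $\mu_b=M^\circ_{bb}$ shows that every $(M,Y)$ is within $P|(\kappa,\nu)|$ of this kernel. Hence all nonzero singular values of $\mathcal A$ are at least $1/P$. By Wedin's theorem, the projection onto the subspace computed by the attack is within $P/P_1$ of the projection onto the kernel.

*Step 5: Recovery.* Generate the two random elements by projecting Gaussian vectors of the ambient space, and first consider their projections onto the exact kernel. Their parameters $\mu,\mu'$ are independent centered Gaussian vectors with covariance between $I/P$ and $PI$.

With probability at least $1-\delta/2$, every $|\mu_b|$ lies in $[1/P,P]$ and the ambient vectors have norm at most $P$. Given such a $\mu$, each difference $\mu'_b/\mu_b-\mu'_c/\mu_c$ is Gaussian with variance at least $1/P$. Except with a further probability $\delta/2$, the ratios are therefore separated by $1/P$. By Eq. (15),

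$$M'M^{-1}=T^{-T}\operatorname{diag}(\mu'_b/\mu_b)\,T^T,\qquad Y^TM^{-1}T^{-T}=Z^T .$$

The eigenvectors are thus the columns of $T^{-T}$. The map $Y^TM^{-1}$ sends each unit eigenvector to a multiple of the corresponding $z_b$, with a coefficient whose absolute value lies in $[1/P,P]$. The exact output is $x_1,\dots,x_B$.

The matrices actually used, and the inverse of $M$, differ from the exact ones by at most $P/P_1$. For a real matrix with real eigenvalues separated by $\lambda$ and an eigenvector matrix of condition number $K$, a real perturbation of norm $\zeta\le c_0\lambda/K$ keeps the eigenvalues real and simple. It moves each unit eigenvector, up to sign, by at most $CK^2\zeta/\lambda$ [22]. The output error is consequently at most $P/P_1$, which is below $\epsilon$ for a sufficiently large polynomial $P_1$. This completes the proof.

## 4 Analysis of Leakage After Training

We now show that training by Eq. (2) produces the conditions of Theorem 1. We use the following further assumptions.

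- A2: We have $0<\eta\le1/2$ and $\sigma>0$. The initial model is a fixed vector with units of size at most $A$, plus independent $N(0,s_0^2)$ entries with $0\le s_0\le1$. The attacked batch is chosen independently of the initialization and the noise. It may also be used in earlier rounds.
- A3: Every unit of $q^t$ has size at most $A$. The vector $q^t$ and the update of $F$ in round $t$ are functions of the data, of $\theta^0,\xi^0,\dots,\xi^{t-1}$, and of randomness independent of all the $\xi$'s.
- A4: There are fixed sets $\mathcal I$ of rows and $\mathcal J$ of columns, each of size $k\ge\alpha m$, and a binary matrix $\Omega$ on $\mathcal I\times\mathcal J$ known to the eavesdropper. The last mask retains every entry of $\Omega$, and $\|\Omega-\alpha'\mathbf 1\mathbf 1^T\|\le m^{2/3}$ for some $\alpha'\in[\alpha,1]$.

Honest training satisfies A3 for every loss and every choice of earlier masks. Assumption A4 holds for a mask that retains a full $k\times k$ block. It also holds with high probability when entries are retained independently with probability $\alpha$. Indeed, an $m\times m$ matrix with independent centered entries of bounded sub-Gaussian norm has norm at most $C\sqrt m$, except with probability $2e^{-m}$ [23].

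The eavesdropper applies the attack of Section 3 to the block $\Omega\odot\tilde G$ and the weights $(w_j)_{j\in\mathcal J}$.

**Theorem 2:** Assume A1–A4. Let $\rho\in(0,1]$, let $J\ge1/\eta$, and suppose that

$$m\ge\left(\frac{B\,d\,N\,L\,\exp(R^4/s^2)}{\Delta\,\alpha\,\eta\,\rho\,\epsilon\,\delta}\right)^{C}.\tag{16}$$

Then, outside an event of probability at most $\delta$, the attack on round $J$ is $\epsilon$-successful whenever $\rho\le|r_b|\le1/\rho$ for all $b$. For the logistic loss with $F=0$, this condition on the $r_b$ can be omitted if we set $\rho=\frac12\exp(-36R^3)$.

The bound does not depend on $J$. The proof uses the following lemma, which says that bounded updates cannot keep a population of noisy processes out of a small ball. Put

$$n=\lceil1/\eta\rceil,\qquad \tau=\eta\sigma/\sqrt2 .$$

**Lemma 1:** Fix $\tau_1,\dots,\tau_n\in[\eta\sigma/4,\eta\sigma]$. Consider $k$ processes in $\mathbb R$ or $\mathbb R^2$, adapted to a filtration $(\mathcal F_t)$, with

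$$X_j^t=X_j^{t-1}+\tau_t\zeta_j^t+o_j^t .$$

Suppose that, given $\mathcal F_{t-1}$, the $\zeta_j^t$ are independent standard Gaussians. Suppose also that $o_j^t$ is $\mathcal F_{t-1}$-measurable with $|o_j^t|\le\eta K$, and that $|X_j^0|\le K$ for at least half of the indices. Let

$$p=c_0\eta^2\exp(-64K^2/s^2).\tag{17}$$

Then, with probability at least $1-n/(kp^2)$, at least $pk$ indices satisfy $|X_j^n|\le\tau$.

To prove the lemma, let $V_t(x)$ be the probability that the process without the terms $o_j^t$, started from $x$ at time $t$, ends in the ball of radius $\tau$. Put $\beta=4K/\sigma$. If $|o|\le\eta K$, then $|o|/\tau_t\le\beta$. A change of measure and the Cauchy–Schwarz inequality give

$$V_{t-1}(x)^2=\Big(\mathbb E\Big[V_t(x+\tau_t\zeta+o)\,e^{-o\cdot\zeta/\tau_t-|o|^2/(2\tau_t^2)}\Big]\Big)^2\le e^{\beta^2}\,\mathbb E\,V_t(x+\tau_t\zeta+o)^2 .$$

Hence

$$\Lambda_t=e^{-(n-t)\beta^2}\,\frac1k\sum_jV_t(X_j^t)^2$$

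is a submartingale. Its final value $\Lambda_n$ is the fraction of processes that end in the ball.

We have $n\beta^2\le32K^2/s^2$, $\sum_t\tau_t^2\in[s^2/16,2s^2]$ and $\tau^2/s^2=\eta/2$. Bounding the Gaussian density on the ball gives $V_0(x)\ge c_0\eta\exp(-16K^2/s^2)$ for $|x|\le K$. Therefore $\Lambda_0\ge2p$ for a suitable constant in Eq. (17).

Given $\mathcal F_{t-1}$, the variable $\Lambda_t$ is an average of $k$ independent variables in $[0,1]$. So the martingale part of $\Lambda_n-\Lambda_0$ has variance at most $n/k$. Chebyshev's inequality proves the lemma.

We now prove Theorem 2. Here $P$ denotes a polynomial in $\log m$ and the base of the power in Eq. (16). In particular, $R$, $1/\tau$ and $\sigma_0$ are at most $P$. We will exclude $O(B^2)$ events. By Eq. (16), each can be given probability at most $\delta/(CB^2)$.

*Step 1: Decomposition of the weights.* Split the noise of round $J-1$ into two independent parts of equal variance, and write

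$$\theta^J=\bar\theta+\tau\xi^*,$$

where $\xi^*$ is standard Gaussian and independent of $\bar\theta$. Call the rounds $J-n,\dots,J-1$ the *window*.

Unroll Eq. (2). For $0\le t\le n$, collect the contributions to $\bar\theta$ of the initialization, the rounds before the window, and the first $t$ rounds of the window. Write their sum as $\theta^{\rm d}[t]+\theta^{\rm g}[t]$. The first term contains the fixed part of the initialization and the updates $q$, and the second contains the Gaussian terms.

The coefficients of the initialization and of all the updates are nonnegative and sum to one. Within the window, they lie in $[\eta/4,\eta]$. Consequently:

- The units of $\theta^{\rm d}[t]$ have size at most $A$, and those of $\theta^{\rm d}[t]-\theta^{\rm d}[t-1]$ have size at most $\eta A$. This increment does not depend on the noise of window round $t$ or later.
- The increment $\theta^{\rm g}[t]-\theta^{\rm g}[t-1]$ is a fresh Gaussian vector with a scale $\tau_t\in[\eta\sigma/4,\eta\sigma]$.
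- Each of $\theta^{\rm g}[t]$ and $\theta^{\rm g}[n]+\tau\xi^*$ has independent centered Gaussian entries of variance at most $\max(s_0^2,s^2)\le R^2$.

By the Gaussian tail bound, we may assume that all $|\bar w_j|$, $|w_j|$, $|\bar a_i|$ and $|a_i|$ are at most $P$.

*Step 2: The first layer satisfies C1.* Fix $b\ne c$, and let $X_j^t=\Pi_{bc}(w_j^{\rm d}[t]+w_j^{\rm g}[t])$ for $j\in\mathcal J$. The events $|\Pi_{bc}w^{\rm g}_j[0]|\le2R$ are independent and have probability at least $1-e^{-2}$. By Hoeffding's inequality, we may assume that at least half of the starting points have norm at most $3R$.

Apply Lemma 1 with $K=12R^2$ to every pair. It gives C1 with

$$p=c_0\eta^2\exp(-CR^4/s^2)\ge1/P .$$

Conditionally on $\bar\theta$, Theorem 1 now applies to the perturbation $\tau\xi^*$ of the first layer. We may assume both of its conclusions, with $P_1\le P$.

*Step 3: Second-layer neurons reach their activation boundaries.* Fix $b$. For $i\in\mathcal I$, define

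$$X_i^t=v_i^{\rm d}[t]+v_i^{\rm g}[t]+\frac1m\sum_j\big(U^{\rm d}[t]+U^{\rm g}[n]\big)_{ij}\Big(\big(w_j^{\rm d}[t]+w_j^{\rm g}[n]+\tau\xi^*_{w_j}\big)\cdot z_b\Big)_+ .\tag{18}$$

In this process, the Gaussian parts of $U$ and $w$ are held fixed. Only the bounded updates and the noise in $v$ evolve.

Let $\mathcal F_0$ contain all randomness up to the formation of $\theta^J$, except the window noise in $v$ and the parts of $\xi^*$ for $U$, $v$ and $a$. Let $\mathcal F_t$ also contain the first $t$ increments of $v^{\rm g}$. By A3, $\theta^{\rm d}[t]$ is $\mathcal F_{t-1}$-measurable.

By Gaussian concentration, we may assume three $\mathcal F_0$-measurable bounds:

- Every row of $U^{\rm g}[n]$ has RMS at most $2R$.
- The numbers $(w_j^{\rm g}[n]+\tau\xi^*_{w_j})\cdot z_b$, $j\le m$, have RMS at most $2R$.
- At least half of the $i\in\mathcal I$ satisfy $|v_i^{\rm g}[0]|\le2R$.

Both factors in the sum in Eq. (18) then have RMS at most $3R$, and each changes by at most $\eta A$ in RMS in one step. By the Cauchy–Schwarz inequality, the increment of $X_i^t$, apart from the fresh noise in $v_i$, is at most $\eta A(1+3R+3R)\le7\eta R^2$ in absolute value. At least half of the starting points satisfy $|X_i^0|\le12R^2$.

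Lemma 1 applies with $K=12R^2$. Thus, for each $b$, at least $pk$ rows $i\in\mathcal I$ satisfy

$$|\bar g_{ib}|\le\tau,\qquad\text{where }\ \bar g_{ib}=\bar v_i+\frac1m\sum_j\bar U_{ij}\phi_j(z_b).\tag{19}$$

*Step 4: The backpropagated signals are linearly independent.* Condition on $\bar\theta$ and on the final first layer. Then

$$g_i(z_b)=\bar g_{ib}+\tau\xi^*_{v_i}+\frac\tau m\,\xi^*_{U_i}\cdot\phi(z_b),$$

so the gate vectors $S_i=(S_{ib})_{b\le B}$ are independent. By Theorem 1(a), there is a number $1\le P_0\le P$ with $|\phi(z_b)-\phi(z_c)|\ge\sqrt m/P_0$ for all $b\neq c$. By Step 3, $|\phi(z_b)|\le3R\sqrt m$.

Fix a unit vector $\lambda\in\mathbb R^B$, an index $b$ with $\lambda_b^2\ge1/B$, and a row $i$ satisfying Eq. (19). Put $\omega=\tau/(4BP_0\sqrt m)$. The differences $g_i(z_b)-g_i(z_c)$ do not involve $\xi^*_{v_i}$, and each has standard deviation at least $\tau/(P_0\sqrt m)$. With probability at least $1/2$ over $\xi^*_{U_i}$, all of them exceed $\omega$ in absolute value and $|\xi^*_{U_i}\cdot\phi(z_b)|\le m$.

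Given this event, the noise $\xi^*_{v_i}$ puts $g_i(z_b)$ in each of $(-\omega,0)$ and $(0,\omega)$ with probability at least $c_0\omega/\tau$. All other gates are the same on both intervals, so the two resulting values of $\lambda\cdot S_i$ differ by $|\lambda_b|$. Hence $\mathbb E(\lambda\cdot S_i)^2\ge c_0\omega/(\tau B)$. Summing over the $pk\ge p\alpha m$ rows gives

$$\sum_{i\in\mathcal I}\mathbb E\,S_iS_i^T\succeq(\sqrt m/P)\,I .$$

We use the matrix Chernoff bound [24]. Suppose that independent positive semidefinite $B\times B$ matrices have norm at most $K$ and that their expected sum is at least $\mu I$. Then their sum is at least $\mu I/2$, except with probability $Be^{-\mu/(8K)}$. Since $|S_i|^2\le B$, we may assume that $\sum_{i\in\mathcal I}S_iS_i^T\succeq(\sqrt m/P)I$.

Next condition on everything except the noise $\xi^*_{a}$ in the output weights. This fixes $S$ and $\pi$. Put

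$$\Gamma^\circ_{ib}=S_{ib}(\bar a_i+\tau\xi^*_{a_i}+\pi_{ib}).$$

By the symmetry of $\xi^*_{a_i}$,

$$\mathbb E\big[(\lambda\cdot\Gamma_i^\circ)^2\,\mathbf 1\{|\xi^*_{a_i}|\le1\}\big]\ge c_0\tau^2(\lambda\cdot S_i)^2 .$$

The truncated rows are independent and have norm at most $P$. A second use of the matrix Chernoff bound gives $\sigma_{\min}(\Gamma^\circ)\ge m^{1/4}/P$ on the rows $\mathcal I$.

Now suppose that $\rho\le|r_b|\le1/\rho$ for all $b$. Before clipping, the entries of the gradient for $U$ are at most $P$ in absolute value, so $\chi_i\ge1/P$. By Eq. (4), $\Gamma=\operatorname{diag}(\chi)\,\Gamma^\circ\operatorname{diag}(r)/B$. However $\chi$ and $r$ depend on the noise, it follows that on the rows $\mathcal I$,

$$\sigma_{\min}(\Gamma)\ge m^{1/4}/P,\qquad \max_{i,b}|\Gamma_{ib}|\le P .\tag{20}$$

*Step 5: Compression and upload noise.* On the block $\mathcal I\times\mathcal J$, we have $\Omega\odot\tilde G/\alpha'=\Gamma\Phi^T+E$, where

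$$\alpha'E=\sum_{b}\operatorname{diag}(\Gamma_{\cdot b})\,(\Omega-\alpha'\mathbf 1\mathbf 1^T)\operatorname{diag}(\Phi_{\cdot b})+\sigma_0\,\Omega\odot\Xi .$$

The random matrix bound quoted after A4 gives $\|\Omega\odot\Xi\|\le C\sqrt m$. With A4 and Eq. (20), we obtain

$$\|E\|\le Pm^{2/3},\qquad \sqrt k\,\sigma_{\min}(\Gamma)\ge m^{3/4}/P .$$

Eq. (7) thus holds once $m^{1/12}\ge P$, which follows from Eq. (16) for a large enough $C$. Theorem 1(b) holds simultaneously for all $\Gamma$ and $E$, so their dependence on the first layer causes no difficulty. The attack is unchanged by the factor $\alpha'$, and it is therefore $\epsilon$-successful.

Finally, let $F=0$. By Step 1 and Gaussian concentration, we may assume that $a$, $v$, every row of $U$ and every $\phi(z_b)$ have RMS at most $3R$. Then $|f(z_b)|\le3R(3R+9R^2)\le36R^3$. For the logistic loss with labels $y_b=\pm1$, this gives

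$$\tfrac12\exp(-36R^3)\le|r_b|=\frac1{1+e^{y_bf(z_b)}}\le1.$$

This completes the proof.

## 5 Examples and Analysis

**The noise can cause the leak.** Use the logistic loss and $F=0$. Let every client train on its full dataset, which consists of pairs

$$x=(y,\kappa)/\sqrt2,\qquad x'=(y,-\kappa)/\sqrt2 .$$

Both members of a pair have label $y=\pm1$, and the unit vector $\kappa\in\mathbb R^{d-1}$ is the pair's private feature. Assume that the inputs are distinct. Take $s_0=0$, and initialize the first-layer weights on the private coordinates at zero. The other initial weights are arbitrary, subject to A2, and the masks do not depend on the data.

Suppose that $\sigma_0=0$. While the weights on the private coordinates vanish, the two members of a pair have equal activations and equal loss derivatives. Their contributions to the gradient of those weights cancel, and no other gradient entry involves $\kappa$. Clipping, masking and weight decay preserve the zeros. By induction, *the entire training transcript is the same for all values of the private features*.

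For every $\sigma_0>0$, in contrast, Theorem 2 applies when the mask satisfies A4 and the width satisfies Eq. (16). Any single round after the burn-in then reveals all private features of the tapped client to the chosen accuracy.

**An exponential factor in Eq. (16) is necessary under A3.** Take $d\ge2$, $A=1$, $s_0=0$ and $F=0$. Initialize $w_j=(0,\dots,0,1)$, $v_i=1$, $U=0$ and $a=0$, and use the updates $q^t=-\theta^0$. Then $\theta^J-\theta^0$ has independent centered Gaussian entries of variance at most $s^2$.

Let $x$ and $x'$ be orthogonal unit vectors, and consider the four inputs $\pm x,\pm x'$. Each first-layer preactivation lies in $(0,\sqrt2)$, except with probability $2e^{-1/(4s^2)}$. Given a first layer with this property, each second-layer preactivation is Gaussian with mean one and variance at most $3s^2$. So all neurons are active on all four inputs, except with probability $12m\,e^{-1/(6s^2)}$.

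In that case, $\nabla_\theta f$ is given by the same affine function at the four inputs. With the loss $-yf$ and all labels equal to one, the batches $\{x,-x\}$ and $\{x',-x'\}$ have equal gradients. For $\epsilon<1/\sqrt2$, every attack therefore fails on one of them with probability at least $\frac12-6m\,e^{-1/(6s^2)}$. These updates are not gradients of the client's loss, so the example leaves open a better dependence on $s$ for honest training.

**Scope of the results.** The exponents of our polynomials are large, and we make no claim about practical widths. Masks without a block as in A4 are not covered by Theorem 2. For deeper networks without the direct output path in Eq. (1), only Theorem 1 applies, and Eq. (7) remains a hypothesis. The results also do not contradict differential privacy, whose noise level would have to grow with the number of uploaded entries.

## 6 Conclusions

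We have analyzed the last-round eavesdropper of Ref. [3] without assuming random or nearly initial weights. For sufficiently wide mean-field ReLU networks with two hidden layers, trained with noise, clipping and weight decay, one upload with a random or block mask reveals any separated batch with non-negligible loss derivatives. The attack takes polynomial time, however long training has run. The accumulated noise keeps some neurons near every relevant activation boundary, and the noise of the final update makes the resulting equations nondegenerate. In this setting, a defense cannot rely on training to make gradients harder to invert.
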